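# THE POWER OF STANDARD INFORMATION IN THE RANDOMIZED SETTING AT ALL CONFIDENCE LEVELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider randomized $L_2$-approximation from function values in an arbitrary reproducing kernel Hilbert space. Wasilkowski and Woźniakowski showed that the root mean square error can have the same exponent of convergence as the worst case error of optimal linear information. We strengthen this from the second moment of the error to its tails.

For every sequence of eigenvalues, every number $n$ of function values and every failure probability $\delta\le1/8$, we determine the best error that can be guaranteed, up to absolute constants in the error and in $n$. One formula covers the optimal randomized bound, the optimal deterministic bound, and the range between them, where it can be smaller than the known bounds by an unbounded factor. The upper bound is constructive, and the lower bound holds for all adaptive nonlinear algorithms.

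For polynomially decaying eigenvalues we also characterize, by an integral test, the tail bounds that a single algorithm can attain. This gives sharp estimates for all moments and exponential moments of the error.

*Key words and phrases.* Multivariate approximation, randomized algorithms, confidence level, least squares, tractability.

## 1. INTRODUCTION

Let $H$ be a reproducing kernel Hilbert space that is compactly embedded in a weighted $L_2$-space, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of the embedding. With $n$ arbitrary linear functionals, the unit ball of $H$ can be approximated with worst case error $\sqrt{\lambda_{n+1}}$, and randomization changes this only by constants in the error and in $n$ [18]. We ask what can be guaranteed, in terms of the $\lambda_j$ alone, when only function values (*standard information*) are available.

The main theorem of Wasilkowski and Woźniakowski [19, Theorem 1] concerns the root mean square error. If $\sqrt{\lambda_j}\le j^{-p}$, it gives the error $\sqrt{k+1}\,n^{-p_k}$ with $nk$ function values, where $p_k\uparrow p$. Krieg [12] obtained the order $n^{-p}$. Cohen and Dolbeault [5] showed that $O(n)$ values give the error $O(\sqrt{\lambda_{n+1}})$ for all eigenvalues, and Chkifa and Dolbeault [3] did this constructively with small constants; see also [2] and the survey [14].

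Much less is known if the error bound has to hold with probability $1-\delta$ for small $\delta$. To our knowledge there are two general bounds on the squared error, of orders

$$\lambda_{\lceil cn/\ln(1/\delta)\rceil}\qquad\text{and}\qquad \frac1n\sum_{j\ge cn}\lambda_j. \tag{1}$$

The first comes from taking a median of independent repetitions. The second is the deterministic bound of Dolbeault, Krieg and Ullrich [7], which followed [13] and is optimal among deterministic bounds [15]. It is void if $\sum_j\lambda_j=\infty$, and then deterministic algorithms may converge arbitrarily slowly [8, 9]. The dependence on $\delta$ has been studied for integration in Sobolev spaces by Kunsch and Rudolf [17] and Kunsch [16].

Our main result, Theorem 2, says that the correct quantity is

$$\Phi(n,\delta)^2:=\min_{0\le m\le n}\ \max\Big\{\lambda_{m+1},\ \frac1n\sum_{n<j\le n\delta^{-m/n}}\lambda_j\Big\}. \tag{2}$$

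In every space, $32n$ function values give error at most $93\,\Phi(n,\delta)$ with probability $1-\delta$. Conversely, in some space with the given eigenvalues, no algorithm with $n$ values does better than $\Phi(512n,\delta)/3$. No regularity or summability of the eigenvalues is assumed.

The bounds (1) follow from the choices $m\approx n/\ln(1/\delta)$ and $m=n$, but $\Phi$ can be much smaller than both. For example, if $\lambda_j=1/(j\ln(j+1))$, the cost of a fixed accuracy is $O(\ln\ln(1/\delta))$, whereas (1) gives $O(\ln(1/\delta))$.

Under the assumption $\sqrt{\lambda_j}\le j^{-p}$, the optimal order is $\min\{1,(\kappa_p(\ln(1/\delta))/n)^p\}$, where for $\ell\ge1$

$$\kappa_p(\ell):=\begin{cases}\ell/\ln(e\ell)&\text{if } p<1/2,\\ \sqrt\ell&\text{if } p=1/2,\\ 1&\text{if } p>1/2.\end{cases} \tag{3}$$

The upper bound in the last case is known from [7]. In Theorem 3 we treat all confidence levels at once. A single algorithm can keep the probability of an error above $C(t/n)^p$ below $e^{-\psi(t)}$ for all $t\ge1$ if and only if

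$$\int_1^\infty\kappa_p(\psi(t))\,t^{-2}\,dt<\infty .$$

In particular, for every $p>0$ the theorem of [19] holds with the full rate $n^{-p}$ and with the sub-Gaussian norm of the error in place of its root mean square.

We use several known tools. The sample points come from the barrier method of Batson, Spielman and Srivastava [1], randomized as in [3], with the dimension-free upper potential of Chkifa, Dolbeault, Krieg and Ullrich [4]. The median in a Hilbert space goes back to Nemirovsky and Yudin; see [10]. The new step is to restart the lower barrier for each group of points while one upper barrier runs through all groups. The middle part of the spectrum can then never spoil a majority of the groups, and only the far tail contributes to the failure probability. Our lower bound hides the sample points in a set of small capacity, in the spirit of the deterministic examples of [8, 9], and counts the sets needed to do so.

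We do not improve the constants of [3] for the root mean square error. Also, optimality always refers to the class of all spaces with given eigenvalues; a particular space may be easier. Extending Theorem 3 to arbitrary eigenvalues remains open.

## 2. MULTIVARIATE APPROXIMATION

Let $\rho$ be a probability density on $D\subseteq\mathbb R^d$, let $d\mu=\rho\,dx$, and let $G=L_2(D,\mu)$. Let $H$ be a separable, infinite-dimensional reproducing kernel Hilbert space of real functions on $D$ whose embedding into $G$ is compact and injective.

**2.1. Deterministic Worst Case Setting.** There are an orthonormal basis $(\eta_j)$ of $H$ and positive *eigenvalues* $\lambda_j\downarrow0$ such that the functions $\bar\eta_j=\lambda_j^{-1/2}\eta_j$ are orthonormal in $G$. Let $V_m=\operatorname{span}\{\eta_1,\dots,\eta_m\}$. The projection $P_mf=\sum_{j\le m}\langle f,\eta_j\rangle_H\,\eta_j$ onto $V_m$ is orthogonal in both $H$ and $G$, and

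$$\|f-P_mf\|_G^2\le\lambda_{m+1}\|f\|_H^2. \tag{4}$$

**2.2. Randomized Setting.** A randomized algorithm $A$ is a family $(A_\omega)$ of deterministic algorithms indexed by a probability space. Each $A_\omega$ evaluates $f$ at finitely many points and returns an element of $G$. The points and their number may be chosen adaptively. For fixed $f$, these and the output are assumed to be measurable in $\omega$.

The *cardinality* of $A$ is the supremum over $\|f\|_H\le1$ of the expected number of evaluations. All algorithms that we construct are non-adaptive and use a fixed number of points. Put

$$e(A,\delta):=\inf\Big\{\varepsilon>0:\ \sup_{\|f\|_H\le1}\mathbb P\big(\|f-A(f)\|_G>\varepsilon\big)\le\delta\Big\},$$

and let $e(n,\delta;H)$ be the infimum of $e(A,\delta)$ over all $A$ of cardinality at most $n$.

## 3. MAIN RESULT

Fix integers $k\ge1$ and $N>m\ge1$, and set

$$u=(\bar\eta_1,\dots,\bar\eta_m)^\top,\qquad v=(\eta_{m+1},\dots,\eta_N)^\top,\qquad J=\operatorname{diag}(\lambda_{m+1},\dots,\lambda_N),\qquad T=\operatorname{tr}J.$$

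Then $\int uu^\top d\mu=I$ and $\int vv^\top d\mu=J$.

Call a pair $(X,Y)$ of positive definite matrices, of sizes $m$ and $N-m$, *admissible* if $\operatorname{tr}X^{-1}\le1$ and $\operatorname{tr}(JY^{-1})\le1/4$. For such a pair $X\succeq I$, so

$$Z=(X-I/2)^{-1}\qquad\text{and}\qquad Q=(Y+4J)^{-1}$$

are positive definite. Define the positive numbers

$$a=\operatorname{tr}(Z-X^{-1})=\tfrac12\operatorname{tr}(X^{-1}Z),\qquad b=\operatorname{tr}\big(J(Y^{-1}-Q)\big)=4\operatorname{tr}(JQJY^{-1}),$$

and the following functions on $D$:

$$L=a^{-1}u^\top Z^2u-u^\top Zu,\qquad U=b^{-1}v^\top QJQv+v^\top Qv\ge0.$$

The next lemma is a special case of [4, Lemmas 17 and 18]. We include its short proof.

**Lemma 1.** *We have $\int(L-U)\,d\mu\ge1/2$. If $L(x)>U(x)$ and $w=1/L(x)$, then the pair*

$$X'=X-I/2+w\,u(x)u(x)^\top,\qquad Y'=Y+4J-w\,v(x)v(x)^\top \tag{5}$$

*is admissible.*

*Proof.* From $Z=X^{-1}+\frac12X^{-1}Z$ we get $\operatorname{tr}Z^2=2a+\frac12\operatorname{tr}(X^{-1}Z^2)$. The Cauchy–Schwarz inequality gives

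$$4a^2\le\operatorname{tr}X^{-1}\cdot\operatorname{tr}(X^{-1}Z^2)\le\operatorname{tr}(X^{-1}Z^2).$$

Hence $\int L\,d\mu=a^{-1}\operatorname{tr}Z^2-\operatorname{tr}Z\ge2+2a-(1+a)\ge1$. Since $Q\preceq Y^{-1}$, we also have $\int U\,d\mu=b^{-1}\operatorname{tr}(JQJQ)+\operatorname{tr}(JQ)\le\frac14+\frac14$.

Now evaluate all functions at $x$. The matrix $X'$ is positive definite, and so is $Y'$ because $1/w=L>v^\top Qv$. The Sherman–Morrison formula yields

$$\operatorname{tr}X'^{-1}=\operatorname{tr}Z-\frac{u^\top Z^2u}{L+u^\top Zu}=\operatorname{tr}X^{-1},$$

$$\operatorname{tr}(JY'^{-1})=\operatorname{tr}(JQ)+\frac{v^\top QJQv}{L-v^\top Qv}\le\operatorname{tr}(JQ)+b=\operatorname{tr}(JY^{-1}).\qquad\square$$

We now define the algorithm $A_{m,k,N}$. It draws $4k$ consecutive groups of $4m$ points each.

1. Set $Y=4T\,I$ once, at the very beginning. Set $X=mI$ at the beginning of *each* group.
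2. Given the current pair $(X,Y)$, draw $x$ from the $\mu$-density $\Gamma^{-1}L\,\mathbf 1_{\{L>U\}}$, where $\Gamma=\int_{\{L>U\}}L\,d\mu$. Give $x$ the weight $w=1/L(x)$ and update the pair by (5).
3. For $i=1,\dots,4k$ put $\|h\|_i^2=\frac1m\sum w\,h(x)^2$, the sum being over the $i$th group. Let $f_i$ minimize $\|f-h\|_i$ over $h\in V_m$.
4. Let $R_i$ be the smallest number such that $\|f_i-f_j\|_G\le R_i$ for at least $2k+1$ indices $j$. Return the first $f_i$ for which $R_i$ is minimal.

By Lemma 1 the pair stays admissible, and $\Gamma\ge\int(L-U)\,d\mu\ge1/2$ in every step.

**Theorem 1.** *The algorithm $A_{m,k,N}$ uses $16mk$ function values. For all $\|f\|_H\le1$ and $t\ge1$, with probability at least $1-t^{-k}$,*

$$\|f-A_{m,k,N}(f)\|_G^2\le1440\Big(\lambda_{m+1}+\frac1{mk}\sum_{j=m+1}^N\lambda_j+t\,\lambda_{N+1}\Big).$$

*Proof.* We first record three properties of the points. At the end of a group, $X=-mI+\sum w\,uu^\top$ is positive definite. Thus

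$$\|h\|_G\le\|h\|_i\qquad\text{for all }h\in V_m\text{ and all }i, \tag{6}$$

and in particular $f_i$ is unique. The final matrix $Y$ is positive definite too, so the sum of $w\,vv^\top$ over all points is at most $4T\,I+64mk\,J$. Thus

$$\sum_{i=1}^{4k}\|c^\top v\|_i^2\le\frac{4T}m+64k\lambda_{m+1}\qquad\text{whenever }\|c\|_2\le1. \tag{7}$$

Finally, let $h\in H$ be fixed. Given all earlier points, the expectation of $w\,h(x)^2$ is $\Gamma^{-1}\int_{\{L>U\}}h^2d\mu\le2\|h\|_G^2$. Thus

$$\mathbb E\big(\|h\|_i^2\ \big|\ \text{groups }1,\dots,i-1\big)\le8\|h\|_G^2. \tag{8}$$

Write $f-P_mf=g+r$ with $g=P_Nf-P_mf$ and $r=f-P_Nf$. By (7), fewer than $k$ groups satisfy

$$\|g\|_i^2>64\lambda_{m+1}+4T/(mk).$$

By (4), (8) and Markov's inequality, the event $\|r\|_i^2>80t\lambda_{N+1}$ has conditional probability at most $1/(10t)$, given the earlier groups. Successive conditioning and a union bound show that it occurs for $k$ or more groups with probability at most

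$$\binom{4k}k(10t)^{-k}\le\Big(\frac{256}{27}\Big)^k(10t)^{-k}\le t^{-k}.$$

Outside this exceptional event, at least $2k+1$ groups satisfy neither of the two inequalities. Call these groups good.

The function $f_i-P_mf$ is the projection of $g+r$ onto $V_m$ with respect to $\|\cdot\|_i$. For a good group, (6) therefore gives $\|f_i-P_mf\|_G\le\|g+r\|_i\le R$, where

$$R^2=2\big(64\lambda_{m+1}+4T/(mk)+80t\lambda_{N+1}\big).$$

Hence $R_i\le2R$ for good $i$, and the output lies within $2R$ of at least $2k+1$ of the $f_j$. One of these belongs to a good group, so the output lies within $3R$ of $P_mf$. By orthogonality the squared error is at most $\lambda_{m+1}+9R^2$, which proves the claim. $\square$

Take $k=2$ and $N=m+1$, and integrate over $t$. This gives root mean square error at most $71\sqrt{\lambda_{m+1}}$ with $32m$ function values. So Theorem 1 contains, up to constants, the bounds of [19, 12, 5] quoted in the introduction. Other choices of the parameters give the optimal bound at each confidence level.

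**Theorem 2.** *Let $\lambda_j\downarrow0$ be any positive sequence, let $n\ge1$, and let $\Phi$ be given by (2).*

(i) *For every $\delta\in(0,1)$ and every space $H$ with these eigenvalues,*
$$e(32n,\delta;H)\le93\,\Phi(n,\delta).$$

(ii) *For every $\delta\in(0,1/8]$ there is a space $H$ with these eigenvalues, on $D=[0,1)$ with $\rho\equiv1$, such that*
$$e(n,\delta;H)\ge\tfrac13\,\Phi(512n,\delta).$$

Part (ii) is proved in Section 4.

*Proof of (i).* Let $\phi=\Phi(n,\delta)^2$ and let $m$ attain the minimum in (2). If $m=0$, the zero algorithm suffices. Otherwise apply Theorem 1 with

$$k=\lceil n/m\rceil,\qquad N=\lfloor n\delta^{-m/n}\rfloor+1,\qquad t=\delta^{-1/k}.$$

Then $n\le mk\le2n$ and $t\le N/n$. Since $\lambda_{m+1}\le\phi$ and $\sum_{n<j<N}\lambda_j\le n\phi$, we have

$$\sum_{j=m+1}^N\lambda_j\le(n-m+1)\phi+n\phi\le2n\phi,\qquad N\lambda_{N+1}\le(n+1)\phi+n\phi\le3n\phi.$$

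With probability at least $1-\delta$, the squared error is thus at most $1440\cdot6\phi<93^2\phi$. $\square$

The factor $\ln(1/\delta)$ in the cost of independent repetition is too large in every space.

**Corollary 1.** *For fixed $H$ and $\varepsilon>0$, the error $\varepsilon$ can be achieved with probability $1-\delta$ using $o(\ln(1/\delta))$ function values as $\delta\to0$.*

*Proof.* Let $\theta=\varepsilon^2/4320$ and choose $m\ge1$ with $\lambda_{m+1}<\theta$. For $N>m$ apply Theorem 1 with

$$t=\theta/\lambda_{N+1},\qquad k=\big\lceil\max\{T/(m\theta),\ \ln(1/\delta)/\ln t\}\big\rceil.$$

As $\delta\to0$, the cardinality divided by $\ln(1/\delta)$ tends to $16m/\ln t$. This is arbitrarily small for large $N$. $\square$

**Example 1.** Let $\lambda_j=1/(j\ln(j+1))$ and $n\ge2$. Taking $m=n$ in (2) gives

$$\Phi(n,\delta)^2\le\frac1n\max\Big\{1,\ \ln\Big(1+\frac{\ln(1/\delta)}{\ln n}\Big)\Big\}.$$

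Hence $O(\varepsilon^{-2}\ln\ln(1/\delta))$ values suffice for $\varepsilon\le1$ and $\delta\le1/8$, although the trace is infinite.

There is also a gain for finite trace. If $\lambda_j=1/(j\ln^2(j+1))$ and $\delta=1/n$, both bounds in (1) are of order $\lambda_n\ln n$. The choice $m=\lfloor n/\sqrt{\ln n}\rfloor$ gives $\Phi(n,\delta)^2=O(\lambda_n\sqrt{\ln n})$.

## 4. LOWER BOUND

Let $D=[0,1)$ and $\rho\equiv1$. For a half-open interval $\Delta\subset D$, let $h_1,h_2,\dots$ be its Haar system in the usual order, normalized in $G$ and extended by zero. If $R$ is a power of two, then $h_1,\dots,h_R$ span the step functions on the $R$ equal half-open subintervals of $\Delta$. We call these subintervals *$R$-cells*.

Let $(\gamma_j)_{j\ge1}$ be positive and non-increasing, and let $N$ be a power of two. We say that $H$ contains a *block* on $\Delta$ of size $N$ with weights $\gamma_j$ if $h_1,\dots,h_N\in H$ and

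$$\Big\|\sum_{j\le N}c_jh_j\Big\|_H^2=\sum_{j\le N}c_j^2/\gamma_j .$$

Our spaces are built as follows. Take the orthogonal sum of finitely many blocks on disjoint subintervals of $[0,1/2)$. Add the normalized indicators of infinitely many disjoint subintervals of $[1/2,1)$, with positive weights tending to zero. Only finitely many basis functions are nonzero at each point, so the result is a reproducing kernel Hilbert space. Its eigenvalues are the weights of the basis functions.

In computations with one block we measure lengths relative to $\Delta$. This multiplies the norms of $G$ and $H$ by the same factor and does not affect the statements.

**Lemma 2.** *Let $H$ contain a block on $\Delta$ of size $N$ with weights $\gamma_j$. Let $m<M\le N$ be powers of two and let $s=M/(2m)$. Suppose that, for the input $0$, the algorithm $A$ uses on average at most $M/4$ points in $\Delta$. Then there is $f$ with $\|f\|_H=1$ such that*

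$$\mathbb P\Big(\|f-A(f)\|_G^2\ge\frac18\min\Big\{\gamma_m,\ \frac1M\sum_{M\le j<2N}\gamma_j\Big\}\Big)>\frac14\binom{N/m}{s}^{-1}.$$

*Proof.* Run $A$ on the input $0$. Some $m$-cell $E$ receives on average at most $s/2$ points. It therefore receives at most $s$ points with probability greater than $1/2$. The cell $E$ consists of $N/m\ge2s$ many $N$-cells. Hence there is a union $S$ of $s$ of them such that the event

$$\Omega_0=\{\text{no sample point lies in }E\setminus S\}$$

has probability greater than $\frac12\binom{N/m}s^{-1}$.

Let $R$ range over $M,2M,4M,\dots,N$, and let $S_R$ be the union of the $R$-cells that meet $S$. Then $S\subseteq S_R\subseteq S_M\subseteq E$ and $|S_R|\le s/R$. Put $\beta_R=\gamma_R-\gamma_{2R}$ for $R<N$ and $\beta_N=\gamma_N$, and define

$$B=\sum_RR\beta_R,\qquad g=\frac1B\sum_RR\beta_R\,\mathbf 1_{S_R}.$$

Thus $g=1$ on $S$ and $g=0$ outside $S_M$. Summation by parts gives

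$$B\ge\frac12\sum_RR\gamma_R\ge\frac12\sum_{M\le j<2N}\gamma_j. \tag{9}$$

The coefficients $c_{R,j}=\langle R\mathbf 1_{S_R},h_j\rangle_G$ vanish for $j>R$ and satisfy $\sum_jc_{R,j}^2\le Rs$. Moreover, $\sum_{R\ge j}\beta_R\le\gamma_j$. By the Cauchy–Schwarz inequality,

$$\|g\|_H^2=\frac1{B^2}\sum_{j\le N}\frac1{\gamma_j}\Big(\sum_{R\ge j}\beta_Rc_{R,j}\Big)^2\le\frac1{B^2}\sum_R\beta_R\sum_jc_{R,j}^2\le\frac sB.$$

The function $f_0=\mathbf 1_E-g$ vanishes outside $E\setminus S$. It equals one on $E\setminus S_M$, a set of length at least $1/(2m)$. Since $\|\mathbf 1_E\|_H^2\le1/(m\gamma_m)$, the function $f=f_0/\|f_0\|_H$ satisfies

$$\|f\|_G^2\ge\frac{1/(2m)}{4\max\{1/(m\gamma_m),\,s/B\}}=\frac18\min\Big\{\gamma_m,\frac{2B}M\Big\}.$$

On $\Omega_0$, induction over the evaluations shows that $A_\omega(f)=A_\omega(-f)=A_\omega(0)$. For each $\omega\in\Omega_0$, the error is therefore at least $\|f\|_G$ for one of the inputs $\pm f$. One sign accounts for at least half of the probability of $\Omega_0$. Together with (9), this proves the lemma. $\square$

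*Proof of Theorem 2(ii).* Put $n'=512n$ and $\phi=\Phi(n',\delta)^2\le\lambda_1$. Let $M$ be the power of two with $4n\le M<8n$. The space $H$ consists of one block with weights $\gamma_j=\lambda_j$, whose size $N$ is chosen below, and of indicators with weights $\lambda_{N+1},\lambda_{N+2},\dots$. Lemma 2 applies to every algorithm of cardinality at most $n$. It is enough to obtain squared error at least $\phi/8$ with probability greater than $\delta$.

If $\lambda_{2M}\ge\phi$, take $m=M/2$ and $N=M$. Lemma 2 gives this error with probability greater than $1/8\ge\delta$.

Suppose now that $\lambda_{2M}<\phi$, and let $m_0$ be the number of $j$ with $\lambda_j\ge\phi$. Then $1\le m_0<2M\le n'$. Put $y=\delta^{-m_0/n'}$. Since $\lambda_{m_0+1}<\phi$, definition (2) forces

$$\frac1{n'}\sum_{n'<j\le n'y}\lambda_j\ge\phi. \tag{10}$$

Each term of this sum is less than $\phi$, so $y>2$.

Let $m$ and $N$ be the largest powers of two with $m\le\min\{m_0,M/2\}$ and $N\le n'y$. Then $\lambda_m\ge\phi$ and $2N>n'y$, so by (10) the minimum in Lemma 2 is at least $\phi$. Furthermore $m>m_0/4$, whence $s=M/(2m)\le n'/(32m_0)$. Using $M\ge n'/128$ and $256e<2^{9.5}<y^{9.5}$, we get

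$$\binom{N/m}s\le\Big(\frac{2eN}M\Big)^s\le(256e\,y)^s\le y^{10.5\,s}\le\delta^{-1/3}.$$

The probability in Lemma 2 thus exceeds $\delta^{1/3}/4$, which is at least $\delta$ because $\delta\le1/8$. $\square$

## 5. APPLICATION TO POLYNOMIALLY DECAYING EIGENVALUES

For $p>0$, let $\mathcal H_p$ be the class of all spaces $H$, with arbitrary $d$, $D$ and $\rho$, for which $\lambda_j\le j^{-2p}$ for all $j$. A factor $C_0$ in the bound on $\sqrt{\lambda_j}$, as in [19], just multiplies all errors by $C_0$. The positive constants $C_p$ and $c_p$ depend only on $p$ and may change between statements.

The function $\kappa=\kappa_p$ from (3) is non-decreasing. For $a,b\ge1$ it satisfies

$$1\le\kappa(a)\le a,\qquad\kappa(a+b)\le\kappa(a)+b,\qquad\kappa(ab)\le b\,\kappa(a).$$

**Proposition 1.** *For all $H\in\mathcal H_p$, $n\ge0$ and $\ell\ge1$ there is an algorithm $A$ that uses at most $n$ function values and satisfies*

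$$\sup_{\|f\|_H\le1}\mathbb P\Big(\|f-A(f)\|_G>C_p\Big(\frac{\kappa_p(\ell)}{n+1}\Big)^p\Big)\le e^{-\ell}. \tag{11}$$

*Conversely, for $n\ge1$ and $\ell\ge\ln8$ there is $H\in\mathcal H_p$ with*

$$e(n,e^{-\ell};H)\ge c_p\min\{1,(\kappa_p(\ell)/n)^p\}.$$

*Proof.* For $n<32$ the zero algorithm satisfies (11). Write $\kappa=\kappa_p(\ell)$. By Theorem 2 and the monotonicity of $\Phi$ in the eigenvalues, it suffices to show that $\Phi(n,e^{-\ell})$ is of order $\min\{1,(\kappa/n)^p\}$ when $\lambda_j=j^{-2p}$.

Let $y=e^{\ell m/n}$ and $F(y)=\int_1^yx^{-2p}dx$. The second term of the maximum in (2) lies between $n^{-2p}(F(y)-1)$ and $n^{-2p}F(y)$.

For the upper bound, $m=0$ gives $\Phi\le1$. Next take $m=\lfloor\theta n/\kappa\rfloor$ with $\theta=\min\{p,1\}$. Then $\lambda_{m+1}\le(\kappa/(\theta n))^{2p}$. In the cases $p>1/2$, $p=1/2$ and $p<1/2$, the value $F(y)$ is at most $1/(2p-1)$, $\kappa$ and $(e\ell)^p$, respectively. Each of these is $O(\kappa^{2p})$.

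For the lower bound, let $c=2$ if $p\ge1/2$ and $c=2/(1-2p)$ otherwise. If $m\le cn/\kappa$, which always holds for $p>1/2$, then $\lambda_{m+1}\ge(1+cn/\kappa)^{-2p}$. If $m>cn/\kappa$, then $F(y)-1\ge2\kappa-1$ for $p=1/2$, and $F(y)-1\ge y^{1-2p}-2\ge(e\ell)^2-2$ for $p<1/2$. In both cases $F(y)-1\ge\kappa^{2p}$. $\square$

The algorithm in (11) depends on the confidence level. We now determine what one algorithm can do at all levels.

**Theorem 3.** *Let $p>0$ and let $\psi:[1,\infty)\to[1,\infty)$ be non-decreasing. The following are equivalent.*

(i) *There is a constant $C$ such that for all $H\in\mathcal H_p$ and $n\ge1$, some algorithm $A$ of cardinality at most $n$ satisfies*
$$\sup_{\|f\|_H\le1}\mathbb P\big(\|f-A(f)\|_G>C(t/n)^p\big)\le e^{-\psi(t)}\qquad\text{for all }t\ge1.$$

(ii) $\displaystyle\mathcal I(\psi):=\int_1^\infty\kappa_p(\psi(t))\,t^{-2}\,dt<\infty.$

*If* (ii) *holds, one can take $C=C_p\,\mathcal I(\psi)^p$.*

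*Proof.* **(ii) implies (i).** We combine confidence balls by Lepskii's method [11], as is done for mean estimation in [6]. For $i\ge0$ let $\ell_i=\psi(2^{i+1})+i+1$. Then

$$\sigma:=\sum_{i\ge0}2^{-i}\kappa(\ell_i)\le4\mathcal I(\psi)+4\le8\mathcal I(\psi).$$

Let $A_i$ be the algorithm from (11) with $\ell=\ell_i$ and $n_i=\lfloor n2^{-i}\kappa(\ell_i)/\sigma\rfloor$ points. We have $\sum_in_i\le n$. Say that $A_i$ *fails* if its error exceeds $\varepsilon_i=C_p(\sigma2^i/n)^p$. This has probability at most $e^{-\ell_i}$.

Let $r$ be the first index with $\varepsilon_r\ge1$, and replace $A_r$ by the zero algorithm, which never fails. Return $A_{i^*}(f)$, where $i^*\le r$ is the least index such that

$$\|A_{i^*}(f)-A_j(f)\|_G\le\varepsilon_{i^*}+\varepsilon_j\qquad\text{for all } i^*\le j\le r.$$

If $i\le r$ and none of $A_i,\dots,A_r$ fails, then $i^*\le i$ and the error is at most $3\varepsilon_i$. In particular, it never exceeds $3\varepsilon_r$. So for every $i\ge0$ and $2^i\le t<2^{i+1}$, the error exceeds $3C_p(\sigma t/n)^p\ge3\varepsilon_i$ with probability at most $\sum_{j\ge i}e^{-\ell_j}\le e^{-\psi(t)}$.

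**(i) implies (ii).** We may assume $C\ge1$ and, since (ii) is automatic otherwise, $p\le1/2$. We build a space with one block for each confidence level, so that the levels compete for the sample points.

Put $\psi(t)=1$ for $t<1$, and let $t_i=2^i(18C)^{-1/p}$ and $\psi_i=\psi(t_i)$. Define integers $a_i\ge i+2$ by

$$a_0=2,\qquad a_i-a_{i-1}=\begin{cases}\lceil1/(1-2p)\rceil&\text{if } p<1/2,\\ \lceil\sqrt{\psi_i}\,\rceil&\text{if } p=1/2.\end{cases}$$

Fix $r\ge1$, and let $n=2^r$, $m_i=n2^{-i}$ and $N_i=n2^{a_i}$. For $i=1,\dots,r$, take blocks on disjoint intervals $\Delta_i$, of size $N_i$ and with weights

$$\gamma_j^{(i)}=\tfrac15m_i^{-2p}\quad(j\le m_i),\qquad\gamma_j^{(i)}=\tfrac15\max\{j,N_{i-1}\}^{-2p}\quad(j>m_i).$$

For $x>0$, the number of basis functions in these blocks with weight at least $\frac15x^{-2p}$ is at most

$$\sum_{i:\,m_i\le x}m_i+\sum_{i:\,N_{i-1}\le x}\min\{x,N_i\}\le2x+3x.$$

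So the $j$th largest weight is at most $\frac15(5/j)^{2p}\le j^{-2p}$. Adding indicators with sufficiently small weights gives a space $H\in\mathcal H_p$.

Let $A$ be the algorithm from (i) for this $H$ and $n$. Let $\nu_i$ be its expected number of points in $\Delta_i$ for the input $0$, so that $\sum_i\nu_i\le n$. Let $M_i$ be the least power of two with $M_i\ge\max\{4\nu_i,2m_i\}$, and put $s_i=M_i/(2m_i)$. Then $M_i\le4n\le N_{i-1}$ and $M_i\le8\nu_i+2m_i$. Consequently

$$\sum_{i=1}^r2^{-i}s_i=\frac1{2n}\sum_{i=1}^rM_i\le5. \tag{12}$$

We claim that

$$\psi_i\le3a_is_i\qquad\text{if }p<1/2,\ \text{ or if }p=1/2\text{ and }s_i\le\sqrt{\psi_i}. \tag{13}$$

This is trivial if $t_i<1$, so let $t_i\ge1$. Consider $W_i=M_i^{-1}\sum_{N_{i-1}\le j<2N_i}j^{-2p}$. In the two cases of (13) we have, respectively,

$$W_i\ge\frac{N_i(2N_i)^{-2p}}{4n}\ge\frac{2^i}{8n^{2p}}\qquad\text{and}\qquad W_i\ge\frac{(a_i-a_{i-1})\ln2}{2m_is_i}\ge\frac{\ln2}{2m_i}.$$

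Hence $W_i\ge m_i^{-2p}/8$ in both cases. Lemma 2, applied to the $i$th block, gives an input whose error is at least

$$m_i^{-p}/\sqrt{320}>m_i^{-p}/18=C(t_i/n)^p$$

with probability greater than $\frac14\,2^{-(a_i+i)s_i}\ge e^{-3a_is_i}$. Comparison with (i) proves (13).

Let $p<1/2$. Then $a_i\le ci$ for some $c$ depending only on $p$. By (13), we have $\kappa(\psi_i)\le3ci2^{i/2}$ if $s_i\le2^{i/2}$, and

$$\kappa(\psi_i)\le\frac{3cis_i}{\ln2^{i/2}}\le9cs_i$$

otherwise. By (12), the sum $K_r=\sum_{i=1}^r2^{-i}\kappa(\psi_i)$ is bounded independently of $r$.

Let $p=1/2$. Then (13) gives $\kappa(\psi_i)\le\max\{s_i,\sqrt{3a_is_i}\}\le a_i/4+3s_i$. The definition of $a_i$ implies $\sum_{i=1}^r2^{-i}a_i\le4+2K_r$. With (12) we obtain $K_r\le1+K_r/2+15$, that is, $K_r\le32$.

The numbers $\psi_i$ do not depend on $r$. In both cases we conclude that $\sum_i2^{-i}\kappa(\psi_i)<\infty$, and (ii) follows by monotonicity. $\square$

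For $p\le1/2$, it follows that (11) cannot be attained throughout $\mathcal H_p$ by algorithms independent of $\ell$. Such algorithms would satisfy (i) with $\psi$ equal to the inverse function of $\kappa_p$, for which $\mathcal I(\psi)=\int_1^\infty dt/t=\infty$.

**Corollary 2.** *Let $p>0$.*

(i) *For $q\ge1$ and $n\ge1$, with the infimum taken over algorithms of cardinality at most $n$,*
$$\sup_{H\in\mathcal H_p}\ \inf_A\ \sup_{\|f\|_H\le1}\big(\mathbb E\|f-A(f)\|_G^q\big)^{1/q}\asymp\min\Big\{1,\Big(\frac{\kappa_p(q)}n\Big)^p\Big\}.$$
*The implied constants depend only on $p$.*

(ii) *Call $\alpha>0$ attainable if there is $C$ such that for all $H\in\mathcal H_p$ and $n\ge1$, some algorithm of cardinality at most $n$ satisfies*
$$\sup_{\|f\|_H\le1}\mathbb E\exp\big((n^p\|f-A(f)\|_G/C)^\alpha\big)\le2.$$
*The attainable exponents are exactly $\alpha<1/p$ if $p<1/2$, $\alpha<4$ if $p=1/2$, and all $\alpha$ if $p>1/2$. In particular, $\alpha=2$ is always attainable.*

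*Proof.* (i) Apply Theorem 3 with $\psi(t)=q(1+2p\ln t)$, for which $\mathcal I(\psi)\le(1+2p)\kappa_p(q)$. The normalized error $\xi=n^p\|f-A(f)\|_G/C$ satisfies $\mathbb P(\xi>x)\le x^{-2q}$ for $x\ge1$, so $\mathbb E\xi^q\le2$. The zero algorithm gives the bound $1$. For the lower bound, the $q$-mean error of $A$ is at least $\frac18e(A,8^{-q})$ by Markov's inequality, and Proposition 1 applies.

(ii) Up to the value of $C$, the stated bound is equivalent to Theorem 3(i) with $\psi(t)=t^{\alpha p}$. The integral $\mathcal I(\psi)$ converges exactly in the listed cases. $\square$

The algorithms of [19] are *linear*: $A(f)=\sum_{i=1}^nf(x_i)g_i$ with random $x_i$ and $g_i$ that do not depend on $f$. Kunsch [16] showed that linear quadrature rules can require a power of $1/\delta$. The same happens here, so a nonlinear step in Theorem 1 cannot be avoided.

**Proposition 2.** *Let $p<1/2$, $n\ge1$ and $0<\delta\le1/8$. There is $H\in\mathcal H_p$ on which every linear algorithm with $n$ points satisfies*

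$$e(A,\delta)\ge c_p\min\{1,(\delta^{p-1/2}/n)^p\}.$$

*Proof.* Let $R$ be the power of two with $1/(8\delta)\le R<1/(4\delta)$. Let $m\ge1$ be the least power of two with $m\ge8nR^{p-1/2}$. Take a block of size $N=mR$ with weights $j^{-2p}$. It suffices to prove $e(A,\delta)\ge m^{-p}/2$. Suppose this fails.

Some $m$-cell $E$ receives at most $2n/m\le R^{1/2-p}/4$ points with probability at least $1/2$. Since $m^{1/2-p}\mathbf 1_E$ lies in the unit ball, we have $\|A(\mathbf 1_E)\|_G\ge m^{-1/2}/2$ with probability at least $7/8$. When both events occur, linearity gives an $N$-cell $E'\subseteq E$ with

$$\|A(\mathbf 1_{E'})\|_G\ge2m^{-1/2}R^{p-1/2}.$$

Some fixed $E'$ therefore has this property with probability at least $3/(8R)>\delta$. On that event, the element $f=N^{1/2-p}\mathbf 1_{E'}$ of the unit ball satisfies $\|A(f)\|_G\ge2m^{-p}$ and $\|f\|_G\le m^{-p}$. This is a contradiction. $\square$

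## 6. TRACTABILITY

None of our constants depends on $d$, so the transfer of tractability in [19, Theorem 4] extends to all confidence levels. Consider spaces $H_d$ with eigenvalues $\lambda_{d,j}$. Let $n^{\rm wor}(\varepsilon,d)$ be the number of linear functionals needed for worst case error $\varepsilon\sqrt{\lambda_{d,1}}$. Let $n^{\rm ran}(\varepsilon,\delta,d)$ be the least $n$ with $e(n,\delta;H_d)\le\varepsilon\sqrt{\lambda_{d,1}}$.

**Corollary 3.** *Let $r>0$, and suppose that $n^{\rm wor}(\varepsilon,d)\le c\,d^s\varepsilon^{-r}$ for all $\varepsilon\in(0,1)$ and all $d$. Then for all $\delta\le1/e$,*

$$n^{\rm ran}(\varepsilon,\delta,d)\le C_r\,c\,d^s\varepsilon^{-r}\,\kappa_{1/r}(\ln(1/\delta)),$$

*where $C_r$ depends only on $r$.*

*Proof.* If $\varepsilon^2<\lambda_{d,j}/\lambda_{d,1}$, then $n^{\rm wor}(\varepsilon,d)\ge j$. Hence $\lambda_{d,j}\le\lambda_{d,1}(c\,d^s/j)^{2/r}$ for all $j$. Rescale the norm of $H_d$ and apply (11) with $p=1/r$. $\square$
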